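# Moderately clipped LASSO for the sparse Cox model with strong signals: minimax rates under Gaussian designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of penalized Cox regression usually requires a bounded relative risk or a well-conditioned information matrix. Both requirements fail when the standard deviation $B$ of the log relative risk diverges, as it does when many coefficients are of order one. We remove them for well-conditioned Gaussian covariates. Let $q$ of the $p$ coefficients be nonzero, with $d=q\log p/n\to0$ and $\log^2p\le n\le p$. For every $B\ge1$, the moderately clipped LASSO (MCL) estimates the direction of the coefficient vector at the rate
$$\sqrt d/B+\sqrt{d/(nB)}+d/n .$$
The tuning depends on neither $q$ nor $B$, and censoring may depend on the covariates under a standard follow-up condition. The rate is minimax over unknown baseline hazards when $2\le q\le\sqrt p$. For $B\le n$ it is also attained by solving $O(\sqrt n\log n)$ concave programs. If, in addition, censoring is independent of the covariates and $q\log^2p=o(n)$, a suitably tuned MCL has the oracle property for coefficients as small as a multiple of $\sqrt{\log p/n}$. Examples show that the LASSO can miss the optimal estimation rate by a power of $n$ at every tuning value, and that the minimax concave penalty can fail to define an estimator.

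**Keywords:** Cox model, minimax rate, moderately clipped LASSO, oracle property, strong signal

## 1. Introduction

The proportional hazards model (Cox, 1972) is the standard tool for relating a censored survival time to covariates. With many covariates it is usually fitted by penalizing the partial likelihood. Common choices are the least absolute shrinkage and selection operator (LASSO) (Tibshirani, 1997) and concave penalties (Fan and Li, 2002), such as the minimax concave penalty (MCP) (Zhang, 2010).

The moderately clipped LASSO (MCL) (Kwon *et al.*, 2015) agrees with the MCP near zero and keeps a positive slope at infinity. Lee *et al.* (2020) studied its oracle property in generalized linear models. Their simulations show it outperforming both of its parent penalties, and they proposed Cox regression as a next application. Their theory assumes that the information on the true variables is bounded below.

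Existing theory for the Cox model has a similar restriction. Examples are the oracle property of Bradic *et al.* (2011) and the oracle inequalities of Huang *et al.* (2013) and Kong and Nan (2014). These results depend on a lower bound for the eigenvalues or restricted eigenvalues of the information matrix, or on a bound for the relative risk. However, if the log relative risk has standard deviation $B$, the information per subject along the true coefficient vector is $O(B^{-2})$; see Lemma 1. With $q$ coefficients of order one, $B$ is of order $\sqrt q$, so the information degenerates as $q$ grows. To our knowledge, the optimal rate in this situation was unknown.

In this paper we determine that rate for Gaussian covariates and show that the MCL attains it. The result covers the global maximizer over all of $\mathbb R^p$ and every $B\ge1$. The error in direction passes through three regimes and ends at $q\log p/n^2$. For $B\le n$ we give an algorithm with the same rate. When censoring is also independent of the covariates, we prove the oracle property under $q\log^2p=o(n)$ and a minimum signal of order $\sqrt{\log p/n}$. Finally, we give examples in which each parent penalty fails.

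The closest work on strong signals concerns binary responses (Hsu and Mazumdar, 2024; Kuchelmeister and van de Geer, 2024; Chardon *et al.*, 2024; Matsumoto and Mazumdar, 2025; Chen and Mazumdar, 2026). From it we take the separate treatment of length and direction. In that setting, Stojanovic *et al.* (2022) showed that the maximum $\ell_1$-margin classifier does not adapt to sparsity. The Cox model needs other arguments, because its terms are coupled through the risk sets and its baseline hazard is unknown. For linear regression, global solutions with concave penalties were analyzed by Zhang and Zhang (2012), and with an added $\ell_1$ term by Fan and Lv (2014).

Section 2 defines the estimator and the algorithm. Section 3 states their properties, Section 4 compares the MCL with the LASSO and MCP, and Section 5 concludes. The conditions and proofs are in the Appendix.

## 2. Moderately clipped LASSO for the Cox model

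### 2.1. Definition

Let $(x_i,T_i,C_i)$, $i\le n$, be independent copies of a covariate vector $x\sim N(0,\Sigma)$ in $\mathbb R^p$, a failure time and a censoring time. We observe $x_i$, $\min(T_i,C_i)$ and $I(T_i\le C_i)$, and assume
$$\mathbf P(T>t\mid x)=\exp\{-\Lambda_0(t)e^{x^T\beta^*}\}$$
with an unknown baseline $\Lambda_0$. The support $\mathcal A$ of $\beta^*$ is non-empty and has at most $q$ elements.

Let $i_1,i_2,\ldots$ be the observed failures in time order, with risk sets $\mathcal R_1,\mathcal R_2,\ldots$. The log partial likelihood is
$$\ell(\beta)=\sum_k\Big\{x_{i_k}^T\beta-\log\sum_{i\in\mathcal R_k}e^{x_i^T\beta}\Big\}\le0 .$$
The MCL estimator $\hat\beta$ is any maximizer over $\mathbb R^p$ of
$$Q(\beta)=\frac{\ell(\beta)}n-\sum_{j=1}^pJ(|\beta_j|),\qquad J(t)=\int_0^t\max(\lambda-s/a,\gamma)\,ds,\tag{2.1}$$
where $a>1$ and $0<\gamma\le\lambda$. A maximizer exists because $J(t)\ge\gamma t$. The choice $\gamma=\lambda$ gives the LASSO, and the limiting choice $\gamma=0$ gives the MCP.

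### 2.2. Algorithm

The function $\tilde J(\beta)=\lambda\|\beta\|_1-\sum_jJ(|\beta_j|)$ is convex and continuously differentiable. Hence the concave-convex procedure (CCCP) (Yuille and Rangarajan, 2003) applies, as in Lee *et al.* (2020).

The difficulty is the starting value. When the signal is strong, the partial likelihood is nearly flat along $\beta^*$, and the LASSO shrinks heavily in that direction. We prevent this by fixing the value of $U^T\beta$, where $U=\nabla\ell(0)$ is the log-rank score. Plan and Vershynin (2013) used a similar normalization in one-bit compressed sensing.

**Algorithm 1.** CCCP with a normalized start

1. Maximize $\ell(\beta)/n-\lambda\|\beta\|_1$ without constraint.
2. For $m=0,1,\ldots,\lceil3\sqrt n\log n\rceil$, maximize the same function subject to $U^T\beta=e^{m/\sqrt n}$.
3. Let $\beta^{(0)}$ be the solution from steps 1 and 2 with the largest value of $Q$.
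4. For $t\ge0$, let $\beta^{(t+1)}$ maximize $\ell(\beta)/n+\nabla\tilde J(\beta^{(t)})^T\beta-\lambda\|\beta\|_1$.

Every maximization here is a concave program. Step 4 never decreases $Q$, so the iterates are bounded. As usual for the CCCP, their limit points are stationary points of $Q$.

## 3. Asymptotic properties

Write $\|v\|_\Sigma^2=v^T\Sigma v$, and put
$$B=\|\beta^*\|_\Sigma,\qquad\bar B=\max(B,1),\qquad\theta=\beta^*/B,\qquad d=\frac{q\log p}n .$$
Every $h\in\mathbb R^p$ decomposes as $h=\rho\theta+b$ with $\theta^T\Sigma b=0$. We use two losses. The first is the norm
$$\|h\|_*=\big(\rho^2/\bar B^2+\|b\|_\Sigma^2\big)^{1/2}$$
of $h=\hat\beta-\beta^*$. It combines the relative error in length with the absolute error in the other directions. For bounded $B$ it is equivalent to the Euclidean norm. For every $B$ it controls each log hazard ratio, since $|h_j|\le C\|h\|_*(1+|\beta_j^*|)$.

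The second loss is the angle $\angle(\hat\beta,\beta^*)$ in the inner product given by $\Sigma$, set to $\pi/2$ if $\hat\beta=0$. For $\hat\beta\ne0$, the angle divided by $\pi$ is the probability that $\hat\beta$ and $\beta^*$ rank the risks of two new subjects differently.

Define
$$N(R)=\min(n,n^2/R),\qquad N=N(\bar B),\qquad\psi=\frac{\sqrt d}B+\sqrt{\frac d{nB}}+\frac dn .$$
The number $N$ acts as an effective sample size.

We use conditions (C1)–(C4) of Appendix A. They require a well-conditioned $\Sigma$, a positive probability of follow-up, $d\to0$ and $\log^2p\le n\le p$. They allow the tuning $\lambda=A\sqrt{\log p/n}$ and $\gamma=n^{-3}$, with a large constant $A$ and any fixed $a>1$.

**Theorem 1.** *(Global optimality) Under (C1)–(C4), there is a constant $K$ such that, with probability tending to one, every maximizer $\hat\beta$ of $Q$ over $\mathbb R^p$ has the following properties.*

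*(i) At most $Kq$ of its coordinates exceed $\lambda$ in absolute value.*

*(ii) If $N\ge Kq\log p$, then $\|\hat\beta-\beta^*\|_*\le K\sqrt{q\log p/N}$.*

*(iii) If $B\ge1$, then $\angle(\hat\beta,\beta^*)\le K\psi$.*

The constant does not depend on $B$ or $\Lambda_0$. The next theorem shows that both rates are optimal.

**Theorem 2.** *(Minimax lower bound) Assume (C3), $\Sigma=I$, no censoring, $2\le q\le\sqrt p$ and $B\ge1$. There is a constant $c>0$ such that, for all large $n$ and every estimator $\tilde\beta$,*
$$\sup_{\beta^*,\Lambda_0}\mathbf P\Big(\angle(\tilde\beta,\beta^*)\ge c\psi\ \text{ and }\ \|\tilde\beta-\beta^*\|_*\ge c\min\big(1,\sqrt{q\log p/N}\big)\Big)\ge\frac12 .$$
*The supremum is over $q$-sparse vectors of norm $B$ and continuous baselines. For $B\le n$ the bound holds even with the known baseline $\Lambda_0(t)=t$.*

The three regimes are as follows.

| Signal strength | Minimax angle |
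|---|---|
| $1\le B\le n$ | $B^{-1}\sqrt{q\log p/n}$ |
| $n\le B\le n^2/(q\log p)$ | $n^{-1}\sqrt{q\log p/B}$ |
| $B\ge n^2/(q\log p)$ | $q\log p/n^2$ |

The information comes from subjects with comparable hazards. In the first regime a typical subject has such a competitor. In the second only about $n^2/B$ subjects do. In the third the failure order is almost a deterministic function of the covariates.

The first regime contains every model with bounded coefficients. In that regime the global maximizer need not be computed.

**Theorem 3.** *(Computation) Assume (C1)–(C4) and $B\le n$. With probability tending to one, every iterate $\beta^{(t)}$, $t\ge0$, of Algorithm 1 satisfies (i)–(iii) of Theorem 1, for a suitable constant $K$.*

Following Kwon *et al.* (2015), the oracle LASSO $\beta^o$ is the maximizer of $\ell(\beta)/n-\gamma\|\beta\|_1$ over vectors supported on $\mathcal A$.

**Theorem 4.** *(Oracle property) Assume (C1)–(C4) with $\gamma=n^{-3}$ and a sufficiently large constant $a$. Suppose that censoring is independent of the covariates, $B\le n$, $q\log^2p=o(n)$ and $\min_{j\in\mathcal A}|\beta_j^*|\ge4a\lambda$. With probability tending to one, $\beta^o$ has the same signs as $\beta^*$, it is the unique maximizer of $Q$ over $\mathbb R^p$, and Algorithm 1 converges to it.*

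## 4. Comparison with the LASSO and MCP

Theorem 1 fails at both ends of the family (2.1). We first consider $\gamma=\lambda$.

**Theorem 5.** *(LASSO) Let $\Sigma=I$, $p\ge n^2$ and $q\log^2p=o(n)$, with no censoring. Let $\beta^*$ have $q$ nonzero coordinates equal to $B/\sqrt q$, where $1\le B\le n$. For every $\alpha>0$ there is $c_\alpha>0$ such that, with probability at least $1-\alpha-o(1)$, every LASSO solution $\tilde\beta$ at every $\lambda>0$ satisfies*
$$\|\tilde\beta-\beta^*\|_*\ge c_\alpha\min\big\{B\sqrt{q/n},\ (\log p)^{-3/2}\big\}.$$

The first term exceeds the minimax rate by the factor $B/\sqrt{\log p}$. The bound holds even if $\lambda$ is chosen with knowledge of $\beta^*$. For example, take $p=n^2$ and $q=\lfloor\sqrt n\rfloor$ coefficients equal to one. The error of the LASSO is at least of order $(\log n)^{-3/2}$. The MCL, tuned as in Theorem 4, has error $O(n^{-1/4}\sqrt{\log n})$ and selects the true model.

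At $\gamma=0$ the obstacle is a monotone likelihood, which occurs for very strong signals.

**Proposition 1.** *(MCP) Assume (C3), $\Sigma=I$, no censoring and $\beta^*=Be_1$ with $B/n^2\to\infty$. If $\gamma=0$ and $\lambda,a$ are as in (C4), then with probability tending to one $Q$ has no maximizer.*

## 5. Concluding remarks

We have determined how the difficulty of sparse Cox regression with Gaussian covariates depends on the signal strength, and shown that one tuning of the MCL attains the optimal rate in direction for all $B\ge1$. The concavity of the penalty avoids the loss suffered by the LASSO, and its positive slope guarantees that the estimator exists.

Several questions remain. Our algorithm is analyzed only for $B\le n$. The oracle property is proved only for that range and for censoring independent of the covariates. When $B\to\infty$ we do not claim optimality for the Euclidean loss. Non-Gaussian and time-dependent covariates are not covered.

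## Appendix A: Regularity conditions

All quantities except $c_1,c_2,A$ and $a$ may depend on $n$.

**(C1)** The eigenvalues of $\Sigma$ lie in $[c_1,1/c_1]$ for a constant $c_1>0$.

**(C2)** The baseline $\Lambda_0$ is continuous and nondecreasing from $0$ to $\infty$. The failure and censoring times are independent given the covariates. For some $t_0$ and a constant $c_2\in(0,1)$, $\mathbf P(T_i\le t_0)\ge c_2$ and $\mathbf P(C_i>t_0\mid x_i)\ge c_2$.

**(C3)** $\log^2p\le n\le p$, and $d\to0$ as $n\to\infty$.

**(C4)** $a>1$ and $\lambda=A\sqrt{\log p/n}$, where $A$ exceeds a constant depending only on $c_1,c_2$. Moreover,
$$p^{-3}\le\gamma\le\frac{d}{\sqrt q\,\min(\bar B,n/d)} .$$

**Remark 1.** No condition is placed on the information matrix or the size of $\beta^*$. The upper limit for $\gamma$ is at least $q^{3/2}\log^2p/n^3$, so $\gamma=n^{-3}$ is always allowed.

## Appendix B: Proofs

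Constants $c,C,\kappa$ depend only on $c_1,c_2$. Constants $K,K_0,K_1,\ldots$ may also depend on $A$ and $a$. We write "w.h.p." for "with probability tending to one". Standard concentration inequalities are used as in Boucheron *et al.* (2013).

Let $X$ be the design matrix, $u=X\theta$, $\eta=Bu$, and let $X^\perp$ have rows $x_i^\perp=x_i-u_i\Sigma\theta$. The variables $E_i=e^{\eta_i}\Lambda_0(T_i)$ are standard exponential, and $u$, $X^\perp$ and $E$ are independent. For $h=\rho\theta+b$ we have $x_i^Th=\rho u_i+b^Tx_i^\perp$. We put
$$\|h\|_\dagger=|\rho|/\bar B+\|b\|_1 .$$
W.h.p. the entries of $X$ and $X^\perp$ are at most $C\sqrt{\log p}$ in absolute value, their columns have norm at most $C\sqrt n$, and (Raskutti *et al.*, 2011)
$$\|Xv\|_2\le C\big(\sqrt n\|v\|_2+\sqrt{\log p}\,\|v\|_1\big)\quad\text{for all }v.\tag{B.1}$$

Let $\pi_k(\beta)$ be the probability vector on $\mathcal R_k$ with entries $\pi_{ki}(\beta)\propto e^{x_i^T\beta}$. Put
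$$m_k(\beta)=e_{i_k}-\pi_k(\beta),\qquad M(\beta)=\sum_km_k(\beta),\qquad H_i(\beta)=\sum_k\pi_{ki}(\beta),$$
so that $\nabla\ell(\beta)=X^TM(\beta)$ and $\sum_iH_i(\beta)\le n$. With $\phi(y)=e^y-1-y$, the Bregman divergence is
$$\begin{aligned}D_\beta(h)&=\ell(\beta)+\nabla\ell(\beta)^Th-\ell(\beta+h)\\&=\sum_k\mathrm{KL}\big(\pi_k(\beta)\,\|\,\pi_k(\beta+h)\big)=\sum_k\min_{f\in\mathbb R}\sum_i\pi_{ki}(\beta)\,\phi(x_i^Th-f).\end{aligned}\tag{B.2}$$
We omit $\beta$ from these symbols when $\beta=\beta^*$.

Given $X$, the censoring times, the earlier failures and the time of the $k$th failure, the index $i_k$ has law $\pi_k$. All martingales below refer to this filtration.

**Lemma 1.** *(a) For $|\tau|\le1/2$, $\mathbf ED(\tau\beta^*)\le Cn\tau^2$. Also $\mathbf E(M^T\eta)^2\le Cn$.*

*(b) $\mathbf P(H_i>y+1)\le e^{-y}$, and $\|M\|_2^2=\sum_k\|m_k\|_2^2+O_p(\sqrt n)$. In particular, w.h.p. $\max_iH_i\le C\log n$ and $\|M\|_2^2\le3n$.*

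**Proof.** (a) The number $s_k=-\log\Lambda_0(T_{i_k})$ is known before $i_k$ is drawn, and $\eta_{i_k}-s_k=\log E_{i_k}$. Taking $f=\tau s_k$ in (B.2) gives
$$\mathbf ED(\tau\beta^*)\le\mathbf E\sum_k\phi(\tau\log E_{i_k})\le n\mathbf E\phi(\tau\log E_1)\le Cn\tau^2 .$$
In the same way, the variance of the martingale $M^T\eta$ is at most $n\mathbf E\log^2E_1$.

(b) Let $H_i^{(k)}=\sum_{l\le k}\pi_{li}$. Since $(1-y)e^y\le1$, the process $I(i\notin\{i_1,\ldots,i_k\})\exp H_i^{(k)}$ is a supermartingale. The maximal inequality gives the tail bound.

The cross terms $m_k^T\sum_{l<k}m_l$ are martingale differences. On $\mathcal R_k$ the vector $\sum_{l<k}m_l$ equals $-H^{(k-1)}$. Their variances therefore sum to at most $\sum_i\mathbf EH_i^2\le Cn$. □

**Lemma 2.** *Let $n\le R\le B$. For $T_i<T_{i'}$ put $\omega_{ii'}=\omega_{i'i}=\log(1+e^{-R(u_i-u_{i'})})$, and let $\Omega$ be the sum over unordered pairs. Then $-\ell(R\theta)\le\Omega$ and $\mathbf E\Omega+\mathrm{Var}\,\Omega\le Cn^2/R$. Moreover,*
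$$\mathbf E(\omega_{ii'}^j\mid u_i,E_i)\le C(1+|\log E_i|)^{j+1}/R,\qquad j=1,2.\tag{B.3}$$

**Proof.** The first claim follows from $\log(1+\sum y_l)\le\sum\log(1+y_l)$ for $y_l\ge0$.

Put $y=R|u_i-u_{i'}|$. Given $(u_i,E_i,u_{i'})$, the subject with the smaller $u$ fails first with probability at most $\min(1,e^{|\log E_i|-y})$. In that case $\omega_{ii'}\le1+y$, and otherwise $\omega_{ii'}\le e^{-y}$. The conditional density of $y$ given $u_i$ is at most $C/R$, which gives (B.3).

The variance formula for U-statistics now gives $\mathrm{Var}\,\Omega\le C(n^2/R+n^3/R^2)\le Cn^2/R$. □

**Lemma 3.** *(Score) If $N\ge\log p$, then w.h.p. $|\nabla\ell(\beta^*)^Th|\le C\sqrt{N\log p}\,\|h\|_\dagger$ for all $h$.*

**Proof.** It suffices to bound $|M^Tg|$ by $C\sqrt{N\log p}$ for $g=\bar Bu$ and for each column $g$ of $X^\perp$. Put
$$Z(g)=\sum_k\sum_i\pi_{ki}(g_{i_k}-g_i)^2 .$$
This dominates both the quadratic variation and the predictable variation of the martingale $M^Tg$.

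For $g=\bar Bu$ we have $\mathbf E(M^Tg)^2\le CN$, and Chebyshev's inequality applies. Indeed, for $B<1$ the variance is at most $\mathbf E\|u\|_2^2$, and for $1\le B\le n$ we use Lemma 1. For $B>n$, with $y=\eta_1-\eta_2$,
$$\mathbf EZ(\eta)\le n^2\,\mathbf E\frac{y^2}{(1+e^y)(1+e^{-y})}\le\frac{Cn^2}B .$$

Now let $g$ be a column of $X^\perp$. The inequality $e^{y-y^2/6}\le1+y+y^2/3$ (Delyon, 2009) gives $\mathbf E\exp\{tM^Tg-t^2Z(g)/2\}\le1$ for all $t$. Hence, for fixed $z>0$,
$$\mathbf P\big(|M^Tg|>\sqrt{6z\log p},\ Z(g)\le z\big)\le2p^{-3}.$$
It remains to show that w.h.p. $Z(g)\le CN$ for all columns.

*Case $B\le n$.* Let $g_{\max}=\max_ig_i^2\le C\log p$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the exponential of the partial sums of $(\frac12\sum_i\pi_{ki}g_i^2-g_{i_k}^2)/g_{\max}$ is a supermartingale. With probability at least $1-p^{-3}$, therefore,
$$\sum_{k,i}\pi_{ki}g_i^2\le2\|g\|_2^2+6g_{\max}\log p\le Cn .$$
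This gives $Z(g)\le Cn$.

*Case $B>n$.* Use Lemma 2 with $R=B$. For $i\neq i_k$ we have $\pi_{ki}\le\min(1,\omega_{ii_k})$. Thus $Z(g)\le g^TLg$, where $L$ is the graph Laplacian with these weights. It is independent of $g$, and w.h.p. $\operatorname{tr}L\le CN$.

W.h.p. $|\log E_i|\le2\log n$ for all $i$. Given such an $E_i$ and $u_i$, the degree $L_{ii}$ is a sum of independent variables in $[0,1]$. By (B.3) its mean is $\nu\le C(N/n)\log^2n$. Chernoff's bound gives $\mathbf P(L_{ii}\ge y)\le(e\nu/y)^y$. Take $y=C'N/\log p$ with $C'$ large.

- If $N\ge\log^2n\log p$, then $y\ge\max(e^2\nu,3\log n)$.
- Otherwise $\nu\le n^{-1/3}$ by (C3), and $y\ge9$.

In both cases the probability is at most $n^{-3}$. So w.h.p. $\|L\|\le CN/\log p$. The tail bound for Gaussian quadratic forms gives $g^TLg\le C(\operatorname{tr}L+\|L\|\log p)\le CN$ for all columns, w.h.p. □

The next lemma finds many pairs of subjects that compete for a substantial time. It replaces the usual condition on the information matrix.

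**Lemma 4.** *(Competing pairs) Let $1\le R\le\bar B$ and $N(R)\to\infty$. W.h.p. there are $m\ge cN(R)$ disjoint pairs $(i,i')$, chosen independently of $X^\perp$, such that $1\le R(u_i-u_{i'})\le3$ and $i$ is observed to fail while $i'$ is at risk. If $R=\bar B$, the pairs also satisfy*
$$\sum_k\min(\pi_{ki},\pi_{ki'})\ge c.\tag{B.4}$$

**Proof.** By (C2) and auxiliary randomization, we can flag each subject with probability $c_2$, independently of $(x_i,E_i)$, so that flagged subjects have $C_i>t_0$. Choose constants $u_0>0$ and $\epsilon\in(0,1)$ with $\mathbf P(u_1>u_0)+\mathbf P(E_1<2\epsilon)<c_2$. Then (C2) forces $\Lambda_0(t_0)\ge2\epsilon e^{-Bu_0}$.

For $j=1,\ldots,\lceil R\rceil$ let $a_j=Ru_0+4j$. Define two groups of flagged subjects:
$$\mathcal G_j=\{i:Ru_i\in[a_j-1,a_j],\ \epsilon\le E_i\le2\epsilon\},\qquad\mathcal G_j'=\{i:Ru_i\in[a_j-3,a_j-2],\ E_i>2\epsilon\}.$$
Every member of $\mathcal G_j$ fails by time $t_0$ and before every member of $\mathcal G_j'$. Each membership probability is of order $1/R$. With $\mu=n/R$ and $V_j=\min(|\mathcal G_j|,|\mathcal G_j'|)$, we thus have $\mathbf EV_j\ge c\min(\mu,\mu^2)$.

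If $R<\bar B$, put $S_j=0$. If $R=\bar B$, put
$$y_{ij}=\epsilon e^{B(u_i-a_j/R)},\qquad S_j=\sum_{i=1}^ny_{ij}I(E_i\ge y_{ij}).$$
In that case members of the two groups have $\epsilon e^{-3}\le y_{ij}\le1$, and $\mathbf ES_j=n\mathbf E(y_{1j}e^{-y_{1j}})\le C\mu$. For $\mu\le1$ we also have
$$\mathbf E\{S_jI(V_j\ge1)\}\le\mathbf E\big(S_j|\mathcal G_j||\mathcal G_j'|\big)\le C\mu^2 .$$
Therefore, for a small constant $c_3\in(0,1)$, the variable $\Psi=\sum_j(V_j-c_3S_j)_+$ has mean at least $cR\min(\mu,\mu^2)=cN(R)$.

Delete subject $i$. The $j$th term of $\Psi$ can change only if another subject belongs to $\mathcal G_j\cup\mathcal G_j'$. That event is independent of subject $i$ and has probability at most $C\min(1,\mu)$. The change is at most $I(i\in\mathcal G_j\cup\mathcal G_j')$ plus the contribution of $i$ to $S_j$. These bounds sum over $j$ to at most $1+2E_i$, because the $y_{ij}$ decrease by the factor $e^{-4}$ whenever there is more than one $j$. The Cauchy–Schwarz and Efron–Stein inequalities give
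$$\mathrm{Var}\,\Psi\le Cn\min(1,\mu)=CN(R).$$
So w.h.p. $\Psi\ge cN(R)$.

For each $j$ with $V_j>c_3S_j$, take $V_j$ members of $\mathcal G_j$. Pair the last $\lceil V_j/2\rceil$ of them, in failure order, with distinct members of $\mathcal G_j'$. This gives at least $\Psi/2$ pairs, determined by $u$, $E$ and the flags.

Let $R=\bar B$. Each pair is at risk at no fewer than $V_j/2$ failures from $\mathcal G_j$. At such a failure, every subject $l$ at risk has $E_l\ge y_{lj}$. Both members of the pair therefore have probability at least $\epsilon e^{-3}/S_j\ge c/V_j$. This proves (B.4). □

For the $l$th pair put $w_l=(R(u_i-u_{i'}),\,x_i^\perp-x_{i'}^\perp)\in\mathbb R^{1+p}$, so that $(x_i-x_{i'})^Th=w_l^T(\rho/R,b)$. Given $u$, $E$ and the flags, the $w_l$ are independent Gaussian vectors whose coordinates have bounded means and variances.

Fix $s>0$ and a 2-Lipschitz function $F:\mathbb R\to[0,1]$. Symmetrization, contraction and the bounded differences inequality show that w.h.p.
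$$\sup_{\|v\|_1\le s}\Big|\sum_{l\le m}\{F(w_l^Tv)-\mathbf EF(w_l^Tv)\}\Big|\le Cs\sqrt{m\log p}+m^{3/4},\tag{B.5}$$
where the expectation is conditional. We use this as in the small-ball method of Mendelson (2015).

**Lemma 5.** *(Curvature) There is $\kappa>0$ such that, if $N\to\infty$, then w.h.p.*
$$D_\beta(h)\ge\kappa N\min(\|h\|_*^2,\|h\|_*)$$
*for all $\beta$ and $h$ with $D(\beta-\beta^*)\le\kappa N$ and $\|h\|_\dagger\le\kappa\sqrt{N/\log p}\,\|h\|_*$.*

**Proof.** Use Lemma 4 with $R=\bar B$. The Kullback–Leibler divergence dominates the squared Hellinger distance, so
$$\sum_{k,i}\pi_{ki}\,I\{\pi_{ki}(\beta)<\pi_{ki}/2\}\le CD(\beta-\beta^*)\le C\kappa N .$$
Hence all but $C\kappa N$ pairs satisfy (B.4) at $\beta$, with $c/4$ in place of $c$. Call these pairs good.

Let $F(y)=\min(y^2,1)$ and $v=(\rho/\bar B,b)/\|h\|_*$. We have $\phi(y)+\phi(y')\ge cF(y-y')$ and $F(ty)\ge F(t)F(y)$. By (B.2),
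$$D_\beta(h)\ge cF(\|h\|_*)\sum_{l\text{ good}}F(w_l^Tv).$$
Each $w_l^Tv$ is conditionally normal with second moment in $[1,9]$, so $\mathbf EF(w_l^Tv)\ge c$. By (B.5), the last sum is at least $cN$ when $\kappa$ is small. This proves the claim for $\|h\|_*\le1$. Convexity of $D_\beta$ along rays extends it to $\|h\|_*>1$. □

Define $s(\beta)=\sum_j\min(|\beta_j|/\lambda,1)$. The penalty satisfies
$$n\sum_jJ(|\beta_j|)\ge\tfrac12A^2s(\beta)\log p,\qquad J(t)\le\min(\lambda t,\ a\lambda^2/2+\gamma t).\tag{B.6}$$

**Lemma 6.** *(Near-maximizers) For every $K_0\ge1$ there are $K$ and $K_1$ such that the following holds w.h.p. if $N\ge K_1q\log p$. Every $\beta$ with*
$$nQ(\beta)\ge\ell(\beta^*)-K_0q\log p\tag{B.7}$$
*satisfies $s(\beta)\le Kq$ and $\|\beta-\beta^*\|_*\le K\sqrt{q\log p/N}$.*

**Proof.** Write $s=s(\beta)$, $h=\beta-\beta^*$ and $\Delta=\|h\|_*$. Take $K_1\ge K_0$. We first show that
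$$A^2s\log p\le CN.\tag{B.8}$$
For $B>n$, Lemma 2 gives $\ell(\beta)-\ell(\beta^*)\le-\ell(\beta^*)\le CN$. Then (B.8) follows from (B.6) and (B.7).

For $B\le n$ we use a weighted union bound for likelihood ratios, in the manner of Barron and Cover (1991). Let $\ell[z]$ be the log partial likelihood with linear predictor $z\in\mathbb R^n$. If $z$ is a function of $X$, then $\mathbf Ee^{\ell[z]-\ell[\eta]}=1$. Consider $z=Xv+o$, where $o\in\mathbb Z^n$ and the entries of $v$ lie in $p^{-2}\mathbb Z\cap[-p^5,p^5]$. The weights $p^{-9\|v\|_0}e^{-\|o\|_1}$ sum to at most $2e^n$. So w.h.p., for all such $v$ and $o$,
$$\ell[Xv+o]-\ell[\eta]\le9\|v\|_0\log p+\|o\|_1+2n .$$

By (B.7), $\gamma\|\beta\|_1\le\log n+2\|\eta\|_\infty+1\le p^2$, so $\|\beta\|_1\le p^5$. Split $\beta=\beta'+\beta''$, where $\beta'$ keeps the coordinates exceeding $\lambda$ in absolute value. Then $\|\beta'\|_0\le s$, $\|\beta''\|_1\le\lambda s$ and $\|\beta''\|_2\le\lambda\sqrt s$. Let $v$ and $o$ be the roundings of $\beta'$ and $X\beta''$. We have $\|X\beta-Xv-o\|_\infty\le1$, so rounding changes $\ell$ by at most $2n$. By (B.1),
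$$\|o\|_1\le2\sqrt n\,\|X\beta''\|_2\le CA\big(\sqrt{ns\log p}+s\log p\big).$$
Combining these bounds with (B.6) and (B.7) gives
$$\tfrac12A^2s\log p\le Cn+CA\sqrt{ns\log p}+(9+CA)s\log p .$$
This proves (B.8) for large $A$.

Outside $\mathcal A$ and the support of $\beta'$, the component $b$ of $h$ equals $\beta''$. Hence $\|h\|_\dagger\le C\sqrt{q+s}\,\Delta+\lambda s$. For large $A$, Lemma 3, (B.6) and (B.7) give
$$\tfrac14A^2s\log p+D(h)\le C\sqrt{N(q+s)\log p}\,\Delta+K_0q\log p.\tag{B.9}$$
By (B.8), the ratio $(K_0q+s)\log p/N$ is as small as we wish when $A$ and $K_1$ are large. There are two cases.

- If $\lambda s\le(\kappa/2)\sqrt{N/\log p}\,\Delta$, then Lemma 5 applies to $h$. Inequality (B.9) forces $\Delta<1$, and then $N\Delta^2\le C(K_0q+s)\log p$.
- Otherwise $N\Delta^2\le C\lambda^2s^2\log p\le Cs\log p$, by (B.8).

Substituting in (B.9) gives $A^2s\le C(K_0q+s)$. For large $A$ this yields $s\le Kq$, and the bound on $\Delta$ follows. □

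**Proof of Theorem 1.** By (B.6) and (C4), for every $R\le\min(\bar B,n/d)$,
$$n\sum_jJ(R|\theta_j|)\le K_0q\log p\tag{B.10}$$
with a constant $K_0$. Take $K_1\ge1$ from Lemma 6, enlarged so that its bound on $\|\cdot\|_*$ is at most $1/2$.

Suppose $N\ge K_1q\log p$. Then $B\le n/d$, and $Q(\hat\beta)\ge Q(\beta^*)$ implies (B.7). Lemma 6 gives (i) and (ii). For $B\ge1$,
$$\|\beta-\beta^*\|_*\le\tfrac12\quad\text{implies}\quad\angle(\beta,\beta^*)\le2\|\beta-\beta^*\|_*/B,\tag{B.11}$$
which gives (iii).

Suppose $N<K_1q\log p$. Part (ii) is then void for $K\ge K_1$. We have $B>R_1:=n/(K_1d)\ge n$. Compare $\hat\beta$ with $R_1\theta$, using Lemma 2, (B.6) and (B.10). This gives
$$-\ell(\hat\beta)\le Kq\log p,\qquad s(\hat\beta)\le Kq,\tag{B.12}$$
and hence (i).

Apply Lemma 4 with $R=n/(K_2d)$, where $K_2\ge K_1$ is large. It gives $m\ge cK_2q\log p$ pairs. Write $\hat\beta=\rho\theta+b$, $\sigma=\max(1,\|b\|_\Sigma)$ and $v=(0,b/\sigma)$. By (B.12), $\|v\|_1\le K\sqrt q$.

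Assume that $\rho\le R\sigma$. Each pair then has $(x_i-x_{i'})^T\hat\beta\le\sigma(3+w_l^Tv)$. We apply (B.5) to a linear ramp $F$.

- If $\|b\|_\Sigma\ge1$, let $F$ fall from one at $-4$ to zero at $-3$. At least $cm$ pairs have $w_l^Tv\le-3$.
- If $\|b\|_\Sigma<1$, let $F$ fall from one at $0$ to zero at $1$. At least $cm$ pairs have $w_l^Tv\le1$.

In both cases $cm$ pairs satisfy $(x_i-x_{i'})^T\hat\beta\le4$. Each contributes at least $\log(1+e^{-4})$ to $-\ell(\hat\beta)$ at the failure of $i$. For large $K_2$ this contradicts (B.12). Thus $\rho>R\sigma$, and the angle is at most $1/R=K_2d/n$. □

For Theorem 2 we must show that the failure times are no more useful than their order. We use Ramsey's theorem, as Moran *et al.* (1985) did for decision trees.

**Lemma 7.** *Suppose there is no censoring. Fix $n$, an estimator, $\epsilon>0$, and finitely many parameters $\beta^v$, each with a Borel target set. There are a continuous baseline and a randomized estimator, based only on $X$ and the failure order, with the following property. Under each $\beta^v$, the two estimators hit the target with probabilities differing by at most $3\epsilon$.*

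**Proof.** Let $W_i=E_ie^{-\eta_i}$, $j_i=\lceil mW_i\rceil$ and $f_i=mW_i-j_i+1$. For a large integer $m$, two facts hold under every $\beta^v$. First, the $j_i$ are distinct and at most $m^2$ with probability at least $1-\epsilon$. Second, since $W$ has a density given $X$, replacing the $f_i$ by independent uniform variables changes the law of $(X,j,f)$ by at most $\epsilon$ in total variation. We make this replacement.

Given integers $1\le t_1<\cdots<t_n$, assign the time $t_l+f_i$ to the subject $i$ with the $l$th smallest $j_i$, and apply the estimator. For each $v$ and each vector $j$ with distinct entries at most $m^2$, record the conditional probability of hitting the target, rounded down to a multiple of $\epsilon$. This colors the $n$-element sets of positive integers with finitely many colors. By Ramsey's theorem there are integers $k_1<k_2<\cdots$ all of whose $n$-element subsets have the same color.

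Let $\Lambda_0$ rise linearly by $1/m$ on each $[k_j,k_j+1]$ and be constant elsewhere. Then $T_i=k_{j_i}+f_i$. Under this baseline, the estimator hits the target with probability within $3\epsilon$ of the rule that always uses $t_l=k_l$. That rule needs only $X$, the failure order and the uniform variables. □

**Proof of Theorem 2.** By the Varshamov–Gilbert bound, there is a set $\mathcal V$ of $(q-1)$-sparse unit vectors orthogonal to $e_1$, at mutual distance at least $1/2$, with $\log|\mathcal V|\ge cq\log p$. For a small constant $c_0$ put
$$\varphi=c_0\psi,\qquad\beta^v=B(e_1\cos\varphi+v\sin\varphi).$$
The targets $\{\beta:\angle(\beta,\beta^v)<\varphi/8\}$ are disjoint. We show that the laws $P_v$ of the data satisfy $\mathrm{KL}(P_v\|P_0)\le Cc_0q\log p$ for a common law $P_0$. For $B>n$, Lemma 7 with $\epsilon=1/12$ lets us take the data to be $X$ and the failure order. Given $X$, that order has probability $e^{\ell(\beta)}$.

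*Case $B\le n$.* Use the full data with $\Lambda_0(t)=t$, and let $P_0$ correspond to $Be_1$. With $\sigma=\|\beta^v-Be_1\|_2\le3c_0\sqrt d$, the divergence is $n(e^{\sigma^2/2}-1)\le Cc_0^2q\log p$.

*Case $B>n$ and $B\varphi\le1$.* Let $P_0$ correspond to $Be_1$. The reflection exchanging $\beta^v$ and $Be_1$ shows that
$$\mathrm{KL}(P_v\|P_0)=\mathrm{KL}(P_0\|P_v)=\mathbf E_0\{\ell(Be_1)-\ell(\beta^v)\}.$$
Put $\sigma=B\sin\varphi\le1$. Replacing $\beta^v$ by $Be_1+\sigma v$ changes $\ell$ by at most $nB\varphi^2\max_i|x_{i1}|$. Under $P_0$, the vector $z=\sigma Xv$ is independent of the first column of $X$ and the failure order. Jensen's inequality and Lemma 2 give
$$\mathbf E_0\sum_k\log\sum_i\pi_{ki}e^{z_i-z_{i_k}}\le(e^{\sigma^2}-1)\,\mathbf E_0\sum_k(1-\pi_{ki_k})\le2\sigma^2\,\mathbf E_0\{-\ell(Be_1)\}\le\frac{C\sigma^2n^2}B .$$
The divergence is therefore at most $Cn^2B\varphi^2$. Finally $B\varphi^2\le Cc_0d/n$. For $B\le n/d$ this follows from the definition of $\psi$, and for $B>n/d$ from $B\varphi^2\le\varphi$.

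*Case $B\varphi>1$.* Here $B>n/d$ and $\varphi\le3c_0d/n$. Put $R=1/\varphi<B$ and let $P_0$ correspond to $Re_1$. Since $\ell\le0$,
$$\mathrm{KL}(P_v\|P_0)\le\mathbf E_v\{-\ell(Re_1)\}\le n^2\,\mathbf E_v\big\{I(T_1<T_2)\log(1+e^{-R(x_{11}-x_{21})})\big\}.$$
Let $y=R(x_1-x_2)^T\beta^v/B$. Then $R(x_{11}-x_{21})=y\cos\varphi+y'$, where $y'$ is independent of $y$ and centered normal with variance at most 2. Given the covariates, $\mathbf P(T_1<T_2)\le\min(1,e^y)$. The logarithm is at most $e^{|y'|}\log(1+e^{-y\cos\varphi})$. The density of $y$ is at most $C/R$, so the divergence is at most $Cn^2\varphi\le Cc_0q\log p$.

For small $c_0$, Fano's inequality bounds the average probability of hitting the target by $1/4$. The bound becomes $1/2$ after the reduction of Lemma 7. This proves the claim for the angle. The claim for $\|\cdot\|_*$ follows from (B.11), since $B\psi\ge\sqrt{q\log p/N}$. □

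**Proof of Theorem 3.** By Lemma 6, (B.11) and the ascent property, it suffices to find one solution $\tilde\beta$ from steps 1 and 2 that satisfies (B.7).

Suppose first that $B\ge1$. The vectors $m_k(0)$ are orthogonal and have norm at most one. So $\|M(0)\|_2\le\sqrt n$ and $|U^Tv|\le\sqrt n\|Xv\|_2$ for all $v$. We claim that w.h.p. $U^T\theta\ge cn$. Indeed,
$$U^T\theta=M^Tu+\sum_k\{\pi_k(B\theta)-\pi_k(0)\}^Tu ,$$
and $M^Tu=O_p(\sqrt n)$ by Lemma 1. Each summand is nonnegative and increasing in $B$. At $B=1$ it equals
$$\frac{\sum_{i,i'\in\mathcal R_k}(u_i-u_{i'})(e^{u_i}-e^{u_{i'}})}{2|\mathcal R_k|\sum_{i\in\mathcal R_k}e^{u_i}} .$$
By (C2), w.h.p. there are at least $c_2^2n/2$ observed failures. The first half of them have $|\mathcal R_k|\ge c_2^2n/4$. By the law of large numbers, the denominator is at most $4n^2$. For a small constant $\epsilon$, at most $c_2^4n^2/32$ ordered pairs in the whole sample have $|u_i-u_{i'}|\le\epsilon$ or $\min(u_i,u_{i'})\le-1/\epsilon$. So each of these summands is at least $c$, which proves the claim.

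Thus $cn\le U^T\beta^*\le2n^2$. For some $\tau\in[0,n^{-1/2}]$, the vector $\bar\beta=(1-\tau)\beta^*$ is feasible for one of the programs in step 2. Let $\tilde\beta$ solve that program. By concavity and Lemma 1(a), w.h.p. $\ell(\bar\beta)\ge\ell(\beta^*)-\log p$.

Write $h=\tilde\beta-\bar\beta=\rho\theta+b$ and $\Delta=\|\tilde\beta-\beta^*\|_*\ge\|b\|_\Sigma$. Since $U^Th=0$, (B.1) gives $|\rho|\le C(\|b\|_2+\sqrt{\log p/n}\,\|b\|_1)$. Therefore
$$\|h_{\mathcal A}\|_1\le C\sqrt q\,\Delta+C\sqrt d\,\|h_{\mathcal A^c}\|_1.\tag{B.13}$$
If $B<1$, take $\tilde\beta$ from step 1 and $\bar\beta=\beta^*$. Then (B.13) holds directly.

In both cases, optimality gives $\ell(\tilde\beta)-\ell(\bar\beta)\ge n\lambda(\|h_{\mathcal A^c}\|_1-\|h_{\mathcal A}\|_1)$. With Lemma 3 and (B.13), this yields
$$D(\tilde\beta-\beta^*)+\tfrac12n\lambda\|h_{\mathcal A^c}\|_1\le Cn\lambda\sqrt q\,\Delta+\log p .$$
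If $\Delta\ge\lambda\sqrt q$, it follows that $\|\tilde\beta-\beta^*\|_\dagger\le C\sqrt q\,\Delta$, and Lemma 5 gives $\Delta\le C\lambda\sqrt q$. This bound therefore holds in every case, and $\|h\|_1\le C\lambda q$. Consequently,
$$\ell(\tilde\beta)\ge\ell(\beta^*)-Cn\lambda^2q,\qquad\sum_jJ(|\tilde\beta_j|)\le\sum_jJ(|\beta_j^*|)+C\lambda^2q .$$
Together with (B.10), these give (B.7). □

**Proof of Theorem 4.** We may take $q=|\mathcal A|$. Put $q'=q+\log p$. We follow the outline of the primal-dual witness method (Loh and Wainwright, 2017). The main work is to bound the residuals of the oracle fit.

*Step 1: the oracle estimators.* Choose a $\Sigma$-orthonormal basis for the vectors $b$ supported on $\mathcal A$ with $\theta^T\Sigma b=0$. Multiplying it by $X$ gives a standard Gaussian $n\times(q-1)$ matrix $G$. Since censoring is independent of the covariates, $G$ is independent of $u$, $E$ and the censoring times, and hence of $M$ and $H$. By Lemma 1, w.h.p. $\|G^TM\|_2\le C\sqrt{nq'}$. With Lemma 3 for the direction $\theta$, we get
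$$|\nabla\ell(\beta^*)^Th|+n\gamma\|h\|_1\le C\sqrt{nq'}\,\|h\|_*\quad\text{for all }h\text{ supported on }\mathcal A .$$
Lemma 5 applies to every such $h$. So $\ell$ has a maximizer $\beta^m$ among vectors supported on $\mathcal A$. Both $\beta=\beta^m$ and $\beta=\beta^o$ satisfy
$$n\|\beta-\beta^*\|_*^2+D(\beta-\beta^*)+|\ell(\beta)-\ell(\beta^*)|\le Cq'.\tag{B.14}$$
Lemma 5 therefore applies at both points. They are unique, and $\|\beta^o-\beta^m\|_*\le C\gamma\sqrt q\,\bar B\le1/n$.

*Step 2: signs.* By rotational invariance of $G$, the component $b$ of $\beta^m$ has a spherically symmetric law in the chosen basis. So w.h.p.
$$\|b\|_\infty\le C\|b\|_\Sigma\min\big(1,\sqrt{\log p/q}\big)\le C\sqrt{\log p/n}.$$
By Step 1, the last bound also holds for the component $b$ of $\beta^o$. The component $\rho$ of $\beta^o-\beta^*$ satisfies $|\rho|\le C\bar B\sqrt{q'/n}\le B/4$. For $B<1$ the last inequality uses $B\ge ca\lambda\sqrt q$. Hence
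$$|\beta_j^o-\beta_j^*|\le|\beta_j^*|/2,\qquad j\in\mathcal A.\tag{B.15}$$

*Step 3: residuals.* Let $\zeta=M-M(\beta^o)=H(\beta^o)-H$. We show that $\|\zeta\|_2\le C\sqrt n$. Since $|\nabla_j\ell(\beta^o)|\le n\gamma$ on $\mathcal A$, (B.14) gives $D_{\beta^o}(\beta^*-\beta^o)\le Cq'$. By (B.2), the Hellinger bound and the reverse triangle inequality,
$$\sum_i\frac{\zeta_i^2}{1+H_i+|\zeta_i|}\le4\sum_i\Big(\sqrt{H_i(\beta^o)}-\sqrt{H_i}\Big)^2\le Cq' .$$
Split $\zeta=\zeta^1+\zeta^2+\zeta^3$. The vector $\zeta^1$ keeps the entries with $|\zeta_i|\le1+H_i$. Among the remaining entries, $\zeta^3$ keeps those with $|\zeta_i|>C'\log n$, where $C'$ is a large constant. By Lemma 1(b) and the last display,
$$\|\zeta^1\|_2^2\le Cn,\qquad\sum_i\frac{(\zeta_i^1)^2}{1+H_i}\le Cq',\qquad\|\zeta^2+\zeta^3\|_0\le\|\zeta^2+\zeta^3\|_1\le Cq' .$$
This proves the claim if $q\le\sqrt n$.

If $q>\sqrt n$, then $q'\le2q$, $\|\zeta^2\|_2^2\le CC'q\log n$ and $\|\zeta^3\|_0\le Cq/(C'\log n)$. Gaussian singular value bounds and union bounds over sets of rows give three facts, w.h.p.

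- The matrix $\operatorname{diag}(1+H)^{1/2}G$ has norm at most $C(\sqrt n+\sqrt{q\log n})\le C\sqrt n$.
- Every submatrix of $G$ with at most $Cq$ rows has norm at most $C\sqrt{q\log n}$.
- $\|G^Tz\|_2\ge\sqrt q\,\|z\|_2/2$ whenever $\|z\|_0\le cq/\log n$.

Also $\|G^T\zeta\|_2\le\|G^TM\|_2+Cn\gamma\sqrt q\le C\sqrt{nq}$. For large $C'$, therefore,
$$\tfrac12\sqrt q\,\|\zeta^3\|_2\le\|G^T\zeta\|_2+\|G^T\zeta^1\|_2+\|G^T\zeta^2\|_2\le C(\sqrt{nq}+q\log n).$$
Since $q\log^2n\le n$, the claim follows. Thus $\|M(\beta^o)\|_2\le C\sqrt n$.

For $j\notin\mathcal A$, write the $j$th column of $X$ as $X_{\mathcal A}\Gamma_j+z_j$ by Gaussian regression. Here $\|\Gamma_j\|_2\le C$, and $z_j$ is independent of $M(\beta^o)$. It follows that w.h.p.
$$\max_{j\notin\mathcal A}|\nabla_j\ell(\beta^o)|\le C\sqrt{n\log p}\le n\lambda/2.\tag{B.16}$$

*Step 4: uniqueness.* Let $\beta$ be a stationary point of $Q$ with $\|\beta-\beta^*\|_*\le K\sqrt d$. Put $h=\beta-\beta^o=\rho\theta+b$, so that $\|h\|_*=o(1)$. Concavity gives
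$$D_{\beta^o}(h)\le\sum_j\{\nabla_j\ell(\beta^o)-\nabla_j\ell(\beta)\}h_j .$$
For $j\notin\mathcal A$, stationarity and (B.16) bound the summand by $nb_j^2/a-n\lambda|h_j|/2$.

For $j\in\mathcal A$, the summand vanishes if $\beta_j\operatorname{sign}(\beta_j^*)\ge a\lambda$. Otherwise (B.15) gives $|h_j|\ge|\beta_j^*|/4\ge a\lambda$, and the summand is at most $2n\lambda|h_j|\le2nh_j^2/a$. If $B\ge1$, such indices satisfy $|h_j|\le2|b_j|$, because $|\rho\theta_j|\le\|h\|_*|\beta_j^*|$. If $B<1$, then $\|h\|_2\le C\|h\|_*$. In both cases,
$$D_{\beta^o}(h)+\tfrac12n\lambda\|h_{\mathcal A^c}\|_1\le Cn\|h\|_*^2/a .$$
Hence $\|h\|_\dagger=o(\sqrt{n/\log p})\|h\|_*$, and Lemma 5 gives $\kappa\|h\|_*^2\le C\|h\|_*^2/a$. For large $a$ this forces $h=0$.

By Theorems 1 and 3, the argument applies to every global maximizer and every limit point of Algorithm 1. □

**Proof of Theorem 5.** We show that a point near $\beta^*$ can be improved by moving $\ell_1$ mass from the signal to noise variables. The argument is related to the noise barrier of Bellec (2018). For a small constant $c_\alpha\le1$, put
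$$t=\min(B\sqrt d,\ 1/\log p),\qquad\tau=c_\alpha t,\qquad\epsilon=\tau/\sqrt{\log p}.$$

At the first failure in each pair of Lemma 4, $\pi_{ki_k}\le1/(1+e^{-3})$. By Lemma 1(b), w.h.p. $c\sqrt n\le\|M\|_2\le2\sqrt n$. Let $w=M/\|M\|_2$. We can write
$$X_{\mathcal A^c}=wg^T+(I-ww^T)X',$$
where $g$ and $X'$ are standard Gaussian, independent of each other and of $(X_{\mathcal A},E)$. Since $p\ge n^2$, w.h.p. the $n$ largest values $|g_j|$ lie between $c\sqrt{\log p}$ and $C\sqrt{\log p}$.

We define vectors supported on $\mathcal A^c$ that depend only on $g$. Let $m=\lceil nt^2/\log p\rceil\le\min(n,2B^2q)$. Let $v'$ have entries $\tau\operatorname{sign}(g_j)/\sqrt m$ at the $m$ largest $|g_j|$. For $l\in\tau\{0,1,\ldots,\lceil\sqrt n\rceil\}$, let $v_l$ maximize $g^Tv$ subject to
$$\|v\|_0\le n,\qquad\|v\|_2\le\epsilon,\qquad\|v\|_1\le l .$$
Then $g^Tv'\ge c\tau t\sqrt n$. The vector $v=v_l+v'$ satisfies $\|v\|_2\le2\tau$ and $|g^Tv|\le C\tau\sqrt n$.

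Let $z=Xv$. W.h.p., for all $l$ and $i$,
$$|z_i|\le C\tau(1+H_i)+|(X'v)_i|\le C\tau\log n\le C .$$
The tail bound for Gaussian quadratic forms also gives $\sum_iH_i(X'v)_i^2\le Cn\tau^2$ for all $l$. Taking $f=0$ in (B.2), we obtain
$$D(2v)\le C\sum_iH_iz_i^2\le C\tau^2\sum_i(1+H_i)^3 .$$
By Lemma 1 and Markov's inequality, with probability at least $1-\alpha-o(1)$,
$$D(2v)+D(-8\tau\beta^*)\le Cn\tau^2/\alpha\quad\text{for all }l.\tag{B.17}$$

Suppose that a LASSO solution $\tilde\beta$ has $\|\tilde\beta-\beta^*\|_*\le\epsilon$. It has at most $n$ nonzero coordinates. Otherwise the optimality conditions would place $n+1$ signed columns of $X$ on an affine hyperplane, an event of probability zero.

Choose $l$ with $\|\tilde\beta_{\mathcal A^c}\|_1\le l\le\|\tilde\beta_{\mathcal A^c}\|_1+\tau$. Concavity and Lemma 3 give
$$\ell(\tilde\beta)\le\ell(\beta^*)+\|M\|_2\,g^Tv_l+C\tau\sqrt{nq}.$$
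Put $\beta'=(1-4\tau)\beta^*+v_l+v'$. We have $\|\tilde\beta_{\mathcal A}\|_1\ge(1-\tau)B\sqrt q$ and $\|v'\|_1\le2\tau B\sqrt q$, so $\|\beta'\|_1\le\|\tilde\beta\|_1$. By (B.17) and convexity of $D$,
$$\ell(\beta')-\ell(\tilde\beta)\ge cn\tau t-Cn\tau^2/\alpha-C\tau\sqrt{nq}-4\tau|M^T\eta| .$$
The last two terms are $o_p(n\tau t)$. For small $c_\alpha$ the right side is positive, which contradicts the optimality of $\tilde\beta$. None of the events used depends on $\lambda$. □

**Proof of Proposition 1.** The expected number of pairs in which the subject with the smaller $x_{i1}$ fails first is $O(n^2/B)=o(1)$. So w.h.p. $\ell(te_1)\to0$ as $t\to\infty$, and $\sup Q\ge-a\lambda^2/2$.

If $\|\beta\|_1\ge a\lambda$, subadditivity gives $\sum_jJ(|\beta_j|)\ge a\lambda^2/2$. Since $\ell(\beta)<0$, we get $Q(\beta)<-a\lambda^2/2$. If $\|\beta\|_1<a\lambda$, then $\|X\beta\|_\infty\le K$, and $Q(\beta)\le2K-(\log n!)/n<-a\lambda^2/2$ for large $n$. The supremum is therefore not attained. □
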